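\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\subseteq}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\gse}{\mathrm{ge}^{\rm se}}
\newcommand{\gor}{\mathrm{ge}^{\rm or}}
\newcommand{\rse}{\mathrm{rad}^{\rm se}}
\newcommand{\ror}{\mathrm{rad}^{\rm or}}
\newcommand{\Daff}{\Delta_{\rm aff}}
\newcommand{\Dlin}{\Delta_{\rm lin}}

\title{The Sharp Price of Linear Estimation\\ with Log-Concave Observation Errors:\\ Moments, Confidence Intervals, and the Uniform Norm}
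\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how much can be lost by using affine maps to estimate a linear functional over a convex model set from $m$ observations with log-concave errors. It corrects and extends a theorem of Foucart and Paouris. For the $p$th moment of the error, the largest loss has order $\sqrt{1+m/p}$, jointly in $m$ and $p$. For confidence intervals with failure probability $\delta \to 0$, we find the exact asymptotic loss, uniformly in $m$: it is an explicit function of $\ln(1/\delta)/m$, and independent exponential errors are extremal. When the noise and the model set are symmetric, the moment bound extends, up to a logarithm, to arbitrarily many functionals estimated in the uniform norm. The arguments rest on inequalities for translates of a log-concave density, which we derive from the recent solution of Dar's conjecture.
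\end{abstract}

\section{Introduction}

This note is concerned with Optimal Recovery from randomly corrupted data. Two things are known about an element $f$ of a real Banach space $F$:
\begin{itemize}
\item {\sl a priori}, it lies in a nonempty convex model set $\cK \inc F$;
\item {\sl a posteriori}, it has produced the vector $y = \La f + e$, where $\La: F \to \bR^m$ is linear and $e \in \bR^m$ is random.
\end{itemize}
A linear quantity of interest $Q: F \to Z$ is estimated by $\Delta(y)$, where the recovery map $\Delta: \bR^m \to Z$ is Borel measurable. Following Foucart and Paouris \cite{FP}, we consider, for $p \in [1,\infty)$, the errors
\begin{align*}
\gse_p(\Delta) &= \Big( \sup_{f \in \cK} \bE \big[ \| Q(f) - \Delta(\La f + e)\|_Z^p \big] \Big)^{1/p},\\
\gor_p(\Delta) &= \Big( \bE \Big[ \sup_{f \in \cK} \| Q(f) - \Delta(\La f + e)\|_Z^p \Big] \Big)^{1/p},
\end{align*}
which come from Statistical Estimation and from Optimal Recovery, respectively. Their counterparts at a failure probability $\delta$ are the confidence radii
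\begin{align*}
\rse_\delta(\Delta) &= \inf\Big\{ r \ge 0: \sup_{f \in \cK} \bP \big[ \| Q(f) - \Delta(\La f + e)\|_Z > r \big] \le \delta \Big\},\\
\ror_\delta(\Delta) &= \inf\Big\{ r \ge 0: \bP \Big[ \sup_{f \in \cK} \| Q(f) - \Delta(\La f + e)\|_Z > r \Big] \le \delta \Big\}.
\end{align*}
Outer integrals are understood if a supremum is not measurable. In both pairs, the ``se'' quantity is at most the ``or'' quantity.

Suppose first that $Z = \bR$. With no errors, or with errors confined to a convex set, an affine recovery map is optimal. This is due to Smolyak in the symmetric case (see \cite{Bak}) and to Sukharev \cite{Suk} in general. With Gaussian errors, Donoho \cite{Don} proved that affine maps lose only a small constant factor. Juditsky and Nemirovski \cite{JN1} obtained a result of this kind for $\rse_\delta$ in several observation schemes, including the Gaussian and Poisson ones.

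For log-concave errors and symmetric $\cK$, \cite[Theorem 10]{FP} asserts that linear maps are optimal for $\gor_p$ up to a factor depending only on $p$. This assertion needs a correction. Indeed, let $y_i = f + \xi_i - 1$, where $f \in \cK = \bR$ and the $\xi_i$ are independent standard exponential variables. For $Q(f)=f$, every linear map has $\gor_2 \ge 1/\sqrt{m}$, while $y \mapsto 1+\min_i y_i$ has $\gor_2 = \sqrt{2}/m$. The gap lies in \cite[Lemma 12]{FP}. There, a one-dimensional bound is applied to a marginal of $e$ after conditioning on the orthogonal component, but this conditioning can shrink the variance considerably.

Our purpose is to find the true factor as a function of all the parameters. For $t \ge 0$, let $u_-(t) \le 1 \le u_+(t)$ be the solutions of $u - 1 - \ln u = t$. For $t>0$, put
\begin{equation}
\label{Kappa}
\kappa(t) = \frac{u_+(t) - u_-(t)}{t}.
\end{equation}
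This function behaves like $\sqrt{8/t}$ near zero and tends to $1$ at infinity. We show (Theorem \ref{ThmMain}) that, for every convex model set and every log-concave noise, some affine map satisfies
$$
\gor_p(\Daff) \le 10 \, \kappa\Big( \frac{p}{m+1} \Big) \times \inf_{\Delta} \gse_p(\Delta),
$$
and that the order $\sqrt{1+m/p}$ of this factor is optimal for all $m$ and $p$. Thus, an absolute constant is available precisely when $p \gtrsim m$. Note that the larger error appears on the left and the smaller one on the right. For confidence radii we also identify the constant: as $\delta \to 0$, the best possible factor is
$$
(1+o(1)) \, \kappa\Big( \frac{\ln(1/\delta)}{m} \Big), \qquad \mbox{uniformly in } m \ge 1.
$$

We then turn to vector-valued quantities of interest. For Gaussian noise and structured model sets and norms, near-optimality of linear maps up to logarithmic factors is established in \cite{JN2}. We treat the uniform norm, with any symmetric convex model set and any symmetric log-concave noise. The factor $\sqrt{1+m/p}$ then survives up to a multiple of $\ln(2+m/p)$, however many functionals are estimated at once (Theorem \ref{ThmSup}). This covers the recovery of a whole function in the uniform norm.

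The one deep result that we import is a strong form of Dar's conjecture \cite{Dar}, proved in a recent preprint of Liu, Lu, Sun, and Yang \cite{LLSY}. It is stated in Section \ref{SecBG}, along with the other tools. Section \ref{Sec1D} derives from it a sharp lower bound for one-dimensional subproblems and analyzes the extremal example. The results on functionals and on the uniform norm are proved in Sections \ref{SecMain} and \ref{SecSup}.

\section{Background Information}
\label{SecBG}

Throughout, $e \in \bR^m$ is a mean-zero log-concave random vector with invertible covariance matrix, $\pi$ is its density, and $n = m+1$.

\subsection{Properties of the function $\kappa$}

Let $J(u) = u-1-\ln u$. For $r \ge 0$, one has $J(1+r) \le \min\{r, r^2/2\}$ and $J(1+r+r^2/2) \ge r^2/2$, as well as $J(1-r) \ge r^2/2$ if $r<1$. Therefore,
\begin{equation}
\label{Roots}
\max\{ t, \sqrt{2t} \} \le u_+(t) - 1 \le t + \sqrt{2t}, \qquad 0 \le 1 - u_-(t) \le \sqrt{2t},
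\end{equation}
and consequently
\begin{equation}
\label{KappaBd}
\max\{ 1, \sqrt{2/t} \} \le \kappa(t) \le 1 + \sqrt{8/t}.
\end{equation}
Since $J$ is convex, the function $u_+ - u_-$ is increasing and concave. It vanishes at zero, so $\kappa$ is nonincreasing. We will often use the identity $\ee^{u_\pm(t) - 1 - t} = u_\pm(t)$.

\subsection{Properties of log-concave random vectors}

We use freely that marginals of log-concave functions are log-concave (Pr\'ekopa) and that a log-concave random variable $Y$ satisfies $\bP[Y \ge \bE Y] \ge 1/\ee$ (Gr\"unbaum), see \cite{BGVV}.

Call {\em weight} a bounded Borel function $g: \bR^m \to \bR_+$ with $\bE[g(e)] = 1$. For $q > 0$, set
$$
\Ent(g) = \bE[ g(e) \ln g(e) ], \qquad z(g) = \bE[ g(e) \, e ], \qquad \cE_q = \{ z(g) : \Ent(g) \le q \}.
$$
Up to their boundaries, the sets $\cE_q$ are the sublevel sets of the Cram\'er transform, studied e.g.\ in \cite{LW}. Convexity of $\Ent$ shows that $\cE_q$ is convex. Mixing $g$ with the constant weight shows that $0 \in \cE_q$ and that $\cE_{\tau q} \inc \tau \cE_q$ for $\tau \ge 1$. The same mixing gives tail bounds.

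\begin{lem}
\label{LemTail}
Let $\chi(e)$ be integrable with $\bE[\chi(e)] \ge 0$. If $\bE[g(e) \chi(e)] \le V$ for all weights with $\Ent(g) \le q$, then $\bP[\chi(e) > \tau V] \le \ee^{-\tau q}$ for all $\tau \ge 1$.
\end{lem}

\begin{proof}
Suppose that $A = \{\chi > \tau V\}$ has probability $P > \ee^{-\tau q}$. The weight $g = 1 - 1/\tau + \mathbf{1}_A/(\tau P)$ then satisfies $\Ent(g) \le \ln(1/P)/\tau \le q$ and $\bE[g(e) \chi(e)] > V$, a contradiction.
\end{proof}

Applied to linear $\chi$ and $V=0$, the lemma shows that $\cE_q$ has no supporting hyperplane at the origin. Hence $\cE_q$ is a neighborhood of the origin. We also record that, for a random variable $R \ge 0$ and $p \ge 1$,
\begin{equation}
\label{Mom}
\bP[R > \tau V] \le 2 \ee^{-\tau p} \ \mbox{ for all } \tau \ge 1
\quad \Longrightarrow \quad \|R\|_{L_p} \le (1 + 2/\ee) V.
\end{equation}
Indeed, integration gives $\bE[(R-V)_+^p] \le 2 \ee^{-p} V^p \, \Gamma(p+1)/p^p$, and $\Gamma(p+1) \le p^p$.

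We now come to the geometric input. For a convex set $A \inc \bR^n$ with the origin in its interior, let
$$
\Psi(A) = \inf_{\zeta \in \bR^n} \int_A \ee^{\langle \zeta, x \rangle} dx > 0.
$$

\begin{thm}[{\cite[Theorem 1.2]{LLSY}}]
\label{ThmDar}
If $A, B \inc \bR^n$ are convex bodies with the origin in their interiors, then
$$
\Psi(A+B)^{1/n} \ge \Psi(A \cap B)^{1/n} + \bigg( \frac{\Psi(A) \Psi(B)}{\Psi(A \cap B)} \bigg)^{1/n}.
$$
\end{thm}

The inequality extends to unbounded open convex sets $A, B \ni 0$ with $\Psi(A+B) < \infty$. To see this, let $A_R$ be the intersection of $\overline{A}$ with the centered closed ball of radius $R$. It suffices to check that $L := \sup_R \Psi(A_R)$ equals $\Psi(A)$. The sets $\{\zeta : \int_{A_R} \ee^{\langle \zeta,x \rangle} dx \le L\}$ are nonempty, compact, and decreasing in $R$. At a common point, monotone convergence yields $\Psi(A) \le L$, and the reverse inequality is clear.

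We shall apply Theorem \ref{ThmDar} to the epigraph of $-\ln \pi$. For $s_0 \in \bR$, consider the convex set
$$
\Om = \mathrm{int} \, \{ (x,s) \in \bR^m \times \bR : \ee^{-s-s_0} < \pi(x) \}.
$$
The function $\ee^{-s-s_0} \mathbf{1}_\Om(x,s)$ is the density of a log-concave vector $W = (e,S) \in \bR^n$ whose first component has density $\pi$. We choose $s_0$ so that $\bE[W] = 0$, whence $0 \in \Om$. The last coordinate of $w \in \bR^n$ is denoted by $s(w)$, and we put
$$
\sigma(w) = 1 + s(w)/n, \qquad \psi(A) = \big( \ee^{-s_0} \Psi(A) \big)^{1/n}.
$$
The functional $\psi$ is monotone and positively homogeneous of degree one. With $M = \psi(A \cap B)$, Theorem \ref{ThmDar} reads
\begin{equation}
\label{Dar}
\psi(A+B) \ge M + \frac{\psi(A) \psi(B)}{M} = \psi(A) + \psi(B) + \frac{(\psi(A) - M)(\psi(B) - M)}{M}.
\end{equation}
In particular, $\psi$ is superadditive.

\begin{lem}
\label{LemLift}
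The following properties hold.
\begin{itemize}
\item[(a)] If $A \ni 0$ is open and convex and $A + w \inc \Om$, then $\bP[W \in A + w]^{1/n} \ge \psi(A) \, \ee^{1-\sigma(w)}$.
\item[(b)] One has $\psi(\Om) = 1$ and $0 < \psi(\Om - w) \le \sigma(w)$ for all $w \in \Om$.
\item[(c)] If $g$ is a weight with $\Ent(g) \le nt$, then $w = w(g) := \bE[g(e) W]$ lies in $\Om$, has first component $z(g)$, and satisfies
$$
\psi(\Om - w) \ge \ee^{\sigma(w) - 1 - t} \qquad \mbox{and} \qquad u_-(t) \le \sigma(w) \le u_+(t).
$$
\end{itemize}
\end{lem}

\begin{proof}
Property (a) results from choosing $\zeta = (0,\ldots,0,-1)$ in the definition of $\Psi$. It implies that $\psi(\Om - w) \le \ee^{\sigma(w)-1}$ for $w \in \Om$. In particular, $\psi$ is finite on all the sets used below.

The point $w$ in (c) is the barycenter of a probability measure on the open convex set $\Om$, so it lies in $\Om$. For every $\zeta$, Jensen's inequality under this measure gives
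$$
\ee^{-s_0} \int_{\Om - w} \ee^{\langle \zeta, x \rangle} dx
= \bE \big[ \ee^{S + \langle \zeta, W - w \rangle} \big]
\ge \exp\big( s(w) - \Ent(g) \big).
$$
This proves the first inequality in (c), and the choice $g=1$ yields $\psi(\Om) = 1$.

For any $w \in \Om$ and $\tau \in (0,1)$, superadditivity gives
$$
1 - \tau + \tau \psi(\Om - w) \le \psi(\Om - \tau w) \le \ee^{\tau(\sigma(w) - 1)},
$$
and (b) follows by letting $\tau \to 0$. For $w=w(g)$, we now have $\ee^{\sigma(w) - 1 - t} \le \sigma(w)$, i.e., $J(\sigma(w)) \le t$. This completes (c).
\end{proof}

\subsection{Affine estimation with deterministic observation errors}

Let $Q$ be a linear functional. Our affine maps are those that would be optimal if $e$ were known to lie in $\cE_q$. The minimal worst-case error in that deterministic problem is
$$
\omega_q = \frac{1}{2} \sup \big\{ Q(f_1 - f_2) : f_1, f_2 \in \cK, \ \La(f_1 - f_2) \in \cE_q - \cE_q \big\}.
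$$

\begin{prop}
\label{PropDet}
If $\omega_q < \infty$, then there is an affine map $\Daff$ such that
$$
\bP \Big[ \sup_{f \in \cK} | Q(f) - \Daff(\La f + e) | > (2\tau - 1) \, \omega_q \Big] \le 2 \ee^{-\tau q} \qquad \mbox{for all } \tau \ge 1.
$$
If $\cK$ is symmetric, the linear part of $\Daff$ satisfies this with $2\tau$ instead of $2\tau - 1$.
\end{prop}

\begin{proof}
Smolyak's theorem states the following: if $\mathcal{C}$ is symmetric and convex, $L$ is linear with values in $\bR^m$, and a linear functional $\ell$ is at most $d$ on $\mathcal{C} \cap \ker L$, then $|\ell - \langle a, L \, \cdot \rangle| \le d$ on $\mathcal{C}$ for some $a \in \bR^m$. We apply it to $\mathcal{C} = (\cK - \cK) \times (\cE_q - \cE_q)$, $L(h,z) = \La h + z$, $\ell(h,z) = Q(h)$, and $d = 2 \omega_q$. It provides $a \in \bR^m$ and $c \in \bR$ with
$$
| Q(f) - \langle a, \La f + z \rangle - c | \le \omega_q \qquad \mbox{for all } f \in \cK, \ z \in \cE_q.
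$$
The numbers $V_\pm = \sup_{z \in \cE_q} \pm \langle a, z \rangle$ therefore lie in $[0, 2\omega_q]$. By Lemma \ref{LemTail}, we have $-\tau V_- \le \langle a,e \rangle \le \tau V_+$ with probability at least $1 - 2\ee^{-\tau q}$. On this event, the distance from $\langle a,e \rangle$ to the interval $\langle a, \cE_q \rangle$ is at most $2(\tau - 1) \omega_q$, so $\Daff = \langle a, \cdot \rangle + c$ is suitable. If $\cK$ is symmetric, taking $f=0$ and $z=0$ shows that $|c| \le \omega_q$, which gives the last claim.
\end{proof}

\section{The One-Dimensional Lower Bound}
\label{Sec1D}

As in \cite{Don,FP}, we bound the error of an arbitrary map from below by restricting $f$ to a segment of $\cK$. The noise, however, is kept $m$-dimensional. What matters is then the overlap
$$
\ov(z) = \int_{\bR^m} \min\{ \pi(x), \pi(x - z) \} \, dx,
$$
an even log-concave function of $z$ with $\ov(0) = 1$. The next inequality is the central step of this note.

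\begin{lem}
\label{LemOv}
For every $q>0$ and all $z_1, z_2 \in \cE_q$,
$$
\ov\bigg( \frac{z_2 - z_1}{\kappa(q/n)} \bigg) \ge \ee^{-q}.
$$
\end{lem}

\begin{proof}
Write $t = q/n$ and $u_\pm = u_\pm(t)$. Lemma \ref{LemLift}(c) lifts $z_1,z_2$ to points $w_1,w_2 \in \Om$. Since $\ov$ is even, we may assume that $s(w_1) \le s(w_2)$. There are $a,b \ge 0$ such that
$$
\sigma(w_1) = u_- + a, \qquad \sigma(w_2) = u_+ - b, \qquad \psi(\Om - w_1) \ge u_- \ee^{a}, \qquad \psi(\Om - w_2) \ge u_+ \ee^{-b}.
$$
Let $A = (\Om - w_1) \cap (\Om - w_2)$ and $M = \psi(A)$. The sum of the two translates is $2(\Om - (w_1+w_2)/2)$. Hence \eqref{Dar} and Lemma \ref{LemLift}(b), followed by $u_- \le 1 \le u_+$, give
$$
M + \frac{u_- u_+ \ee^{a-b}}{M} \le u_- + a + u_+ - b \le u_- \ee^{-b} + u_+ \ee^{a}.
$$
The function $r \mapsto r + u_- u_+ \ee^{a-b}/r$ is strictly decreasing on $(0, u_- \ee^{-b}]$, and its value at $u_- \ee^{-b}$ is the right-hand side. Thus $M \ge u_- \ee^{-b}$.

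Next, we average $A$ with two copies of $\Om$, using the coefficients
$$
\la = \frac{1}{\kappa(t)} = \frac{t}{u_+ - u_-}, \qquad \gamma = \la \, \frac{1 - u_-}{u_+ - 1}, \qquad \beta = \la + \gamma = \frac{t}{u_+ - 1} < 1.
$$
They satisfy $\la u_- + \gamma u_+ = \beta$. The set $B = \la A + \gamma (\Om - w_2) + (1-\beta) \Om$ therefore obeys
$$
\psi(B) \ge (\la u_- + \gamma u_+) \ee^{-b} + 1 - \beta = \beta \ee^{-b} + 1 - \beta \ge \ee^{-\beta b}.
$$
The inclusions $A \inc \Om - w_2$ and $A \inc \Om - w_1$ show that $B + \beta w_2 \inc \Om \cap (\Om + v)$, where $v = \la (w_2 - w_1)$. Lemma \ref{LemLift}(a) now yields
$$
\bP[ W \in \Om + v ]^{1/n} \ge \ee^{-\beta b} \, \ee^{-\beta (u_+ - b - 1)} = \ee^{-t}.
$$
Finally, integrating out the last coordinate and using $s(v) \ge 0$, we find
$$
\bP[W \in \Om + v] = \int \min \big\{ \pi(x), \ee^{-s(v)} \pi(x - \la(z_2 - z_1)) \big\} \, dx \le \ov(\la (z_2 - z_1)).
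$$
The last two displays prove the claim.
\end{proof}

Le Cam's two-point argument turns this inequality into lower bounds.

\begin{lem}
\label{LemArb}
Let $Q$ be a linear functional and let $\Delta: \bR^m \to \bR$ be any recovery map. For $p \in [1,\infty)$, and for $\delta \in (0,1/2)$ with $q = \ln(2/\delta)$,
$$
\omega_p \le \ee \, \kappa(p/n) \, \gse_p(\Delta)
\qquad \mbox{and} \qquad
\omega_q \le \frac{q}{\ln(1/(2\delta))} \, \kappa(q/n) \, \rse_\delta(\Delta).
$$
\end{lem}

\begin{proof}
For the moment, let $q>0$ be arbitrary and let $f_1,f_2$ be as in the definition of $\omega_q$. For $\theta \in (0,1]$, the element $f_3 = f_2 + \theta (f_1 - f_2)/\kappa(q/n)$ belongs to $\cK$. By Lemma \ref{LemOv} and the log-concavity of $\ov$, the function $\mu(y) = \min\{ \pi(y - \La f_2), \pi(y - \La f_3) \}$ has integral at least $\ee^{-\theta q}$.

With $q = p$ and $\theta = 1$, we obtain
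$$
\gse_p(\Delta)^p \ge \int \frac{|Q(f_2) - \Delta(y)|^p + |Q(f_3) - \Delta(y)|^p}{2} \, \mu(y) \, dy
\ge \ee^{-p} \, \bigg| \frac{Q(f_1 - f_2)}{2 \kappa(p/n)} \bigg|^p,
$$
which gives the first bound.

With $q = \ln(2/\delta)$ and $\theta < \ln(1/(2\delta))/q$, we have $\int \mu > 2 \delta$. If $r > \rse_\delta(\Delta)$, the integral of $\mu$ over each set $\{ y : |Q(f_i) - \Delta(y)| > r \}$, $i = 2,3$, is at most $\delta$. Some $y$ therefore avoids both sets, so $Q(f_3 - f_2) \le 2r$. Optimizing over $f_1$, $f_2$, $\theta$, and $r$ gives the second bound.
\end{proof}

We close the section with the one-dimensional problem that turns out to be the worst for affine maps.

\begin{prop}
\label{PropExp}
Let $F = \cK = \bR$, $Q(f) = f$, $\La f = (f,\ldots,f)$, and $e_i = \xi_i - 1$, with independent standard exponential $\xi_1,\ldots,\xi_m$. Every affine map satisfies, for $p \in [1,\infty)$,
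$$
\gse_p(\Daff) \ge \frac{1}{74} \, \kappa(p/m) \times \inf_\Delta \gor_p(\Delta).
$$
If $q = \ln(1/\delta)$ is so large that $q' := q - 1 - \ln(3+2q) > 0$, it also satisfies
$$
\rse_\delta(\Daff) \ge \Big( 1 - \frac{1}{q} \Big) \frac{q'}{q} \, \kappa(q/m) \times \inf_\Delta \ror_\delta(\Delta).
$$
\end{prop}

\begin{proof}
The variable $m \min_i \xi_i$ is standard exponential. The maps $1 + \min_i y_i$ and $1 + \min_i y_i - q/(2m)$ thus show that
\begin{equation}
\label{NonLin}
\inf_\Delta \gor_p(\Delta) \le p/m \qquad \mbox{and} \qquad \inf_\Delta \ror_\delta(\Delta) \le q/(2m).
\end{equation}
An affine map $\langle a, \cdot \rangle + c$ has infinite error and radius unless $\sum_i a_i = 1$. In that case, its error is $|Y - c'|$ for a constant $c'$, where $Y = \sum_i a_i \xi_i$. Exchangeability gives $\bE[Y \,|\, \bar\xi \,] = \bar\xi$ for the average $\bar\xi = \sum_i \xi_i/m$.

By Stirling's bound $m! \le \ee \, m^{m+1/2} \ee^{-m}$, the density of $\bar\xi$ at $u>0$ is at least $\sqrt{m} \, \ee^{-1-mJ(u)}/u$. On either side of $u=1$, we substitute $v = mJ(u)$, noting that $\sqrt{m} \, |u-1| \le \sqrt{2v} + v \le 1 + 2v$ by \eqref{Roots}. For every $k>0$, this and Jensen's inequality give
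\begin{equation}
\label{Gamma}
\min \big\{ \bP[ \bar\xi > u_+(k/m) ], \, \bP[ \bar\xi < u_-(k/m) ] \big\}
\ge \int_k^\infty \frac{\ee^{-1-v}}{1+2v} \, dv \ge \frac{\ee^{-1-k}}{3+2k}.
\end{equation}
For $k=p$, the constant $c'$ is at distance at least $(u_+(p/m) - u_-(p/m))/2$ from one of these two tails. Since $(\ee^{1+p}(3+2p))^{1/p} \le 5 \ee^2$, we get
$$
\|Y - c'\|_{L_p} \ge \|\bar\xi - c'\|_{L_p} \ge \frac{1}{10 \ee^2} \, \frac{p}{m} \, \kappa(p/m).
$$
Together with \eqref{NonLin}, this proves the first claim.

For the second claim, suppose that $\bP[x_- \le Y \le x_+] \ge 1 - \delta$. The function $x \mapsto \bP[Y > x]$ is log-concave, is at least $1/\ee$ at $x=1$, and is at most $\ee^{-q}$ at $x_+$. Hence $d := (x_+ - 1)/(q-1)$ is positive, and $\bP[Y > x] \le \delta \, \ee^{-(x - x_+)/d}$ for $x \ge x_+$. It follows that
$$
d \; \bP[\bar\xi > x_+ + d] \le \bE[ (\bar\xi - x_+)_+ ] \le \bE[ (Y - x_+)_+ ] \le d \, \delta.
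$$
For $k = q'$, the right-hand side of \eqref{Gamma} exceeds $\delta$. Thus $x_+ + d \ge u_+(q'/m)$, that is,
$$
x_+ - 1 \ge (1 - 1/q)(u_+(q'/m) - 1).
$$
The same reasoning gives $1 - x_- \ge (1-1/q)(1 - u_-(q'/m))$. Adding these and using the monotonicity of $\kappa$, we arrive at $x_+ - x_- \ge (1-1/q)(q'/m) \, \kappa(q/m)$. We conclude with \eqref{NonLin}.
\end{proof}

\section{The Main Result}
\label{SecMain}

We can now give the price of affine estimation for a linear functional.

\begin{thm}
\label{ThmMain}
Let $Q: F \to \bR$ be a linear functional, let $\cK \inc F$ be nonempty and convex, and let $e \in \bR^m$ be a mean-zero log-concave random vector with invertible covariance matrix. Let $\kappa$ be given by \eqref{Kappa}.
\begin{itemize}
\item[(i)] For every $p \in [1,\infty)$, there is an affine map, which can be taken linear if $\cK$ is symmetric, such that
$$
\gor_p(\Daff) \le 10 \, \kappa\Big( \frac{p}{m+1} \Big) \times \inf_{\Delta: \bR^m \to \bR} \gse_p(\Delta).
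$$
The best factor depending only on $m$ and $p$ is comparable to $\sqrt{1+m/p}$, with absolute constants.
\item[(ii)] For every $\delta \in (0,1/2)$, there is an affine map such that
$$
\ror_\delta(\Daff) \le \frac{\ln(2/\delta)}{\ln(1/(2\delta))} \, \kappa\Big( \frac{\ln(2/\delta)}{m+1} \Big) \times \inf_{\Delta: \bR^m \to \bR} \rse_\delta(\Delta).
$$
The best factor depending only on $m$ and $\delta$ equals $(1+o(1)) \, \kappa(\ln(1/\delta)/m)$ as $\delta \to 0$, uniformly in $m \ge 1$.
\end{itemize}
Both statements on the best factor hold for every choice of the superscripts ``se'' and ``or'' on the two sides.
\end{thm}

\begin{proof}
We may assume that the infimum under consideration is finite, so that the corresponding $\omega_q$ is finite by Lemma \ref{LemArb}.

For (i), Proposition \ref{PropDet} with $q=p$ and \eqref{Mom} provide a map of the required type with $\gor_p \le 2(1+2/\ee) \, \omega_p$. Lemma \ref{LemArb} and $2\ee + 4 < 10$ give the inequality. The order of the best factor follows from Proposition \ref{PropExp} and \eqref{KappaBd}.

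For (ii), Proposition \ref{PropDet} with $\tau = 1$ provides an affine map with $\ror_\delta \le \omega_{\ln(2/\delta)}$, and Lemma \ref{LemArb} gives the inequality. Now let $q = \ln(1/\delta) \to \infty$. By Proposition \ref{PropExp} and the monotonicity of $\kappa$, the best factor lies between $(1-o(1)) \kappa(q/m)$ and $(1+o(1)) \kappa(q/(m+1))$, with $o(1)$ independent of $m$. Since $t \kappa(t)$ is increasing, and by \eqref{KappaBd},
$$
1 \le \frac{\kappa(q/(m+1))}{\kappa(q/m)} \le 1 + \min\bigg\{ \frac{1}{m}, \sqrt{\frac{8(m+1)}{q}} \bigg\} = 1 + O(q^{-1/3}).
$$
This proves the asymptotic formula.

The last assertion holds because our upper bounds use the least favorable pair of superscripts, while Proposition \ref{PropExp} uses the most favorable one.
\end{proof}

\begin{rk}
When $1 \ll \ln(1/\delta) \ll m$, affine confidence intervals are thus longer than optimal ones by a factor at most $(1+o(1)) \sqrt{8m/\ln(1/\delta)}$, and the number $8$ cannot be lowered. When $\ln(1/\delta) \gg m$, they are asymptotically optimal, uniformly over all log-concave noises and all convex model sets.
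\end{rk}

\section{The Extension to the Uniform Norm}
\label{SecSup}

In this section, $Q = (Q_j)_{j \in I}$ takes values in $Z = \ell_\infty(I)$, where the index set $I$ has cardinality $N$, possibly infinite.

\begin{thm}
\label{ThmSup}
Let $Q: F \to \ell_\infty(I)$ be linear, let $\cK \inc F$ be nonempty, symmetric, and convex, and let $e \in \bR^m$ be a symmetric log-concave random vector with invertible covariance matrix. For every $p \in [1,\infty)$, there is a linear map $\Dlin: \bR^m \to \ell_\infty(I)$ such that
$$
\gor_p(\Dlin) \le C \sqrt{1 + \frac{m}{p}} \; \ln\bigg( 2 + \frac{\min\{ m, \ln N \}}{p} \bigg) \times \inf_{\Delta: \bR^m \to \ell_\infty(I)} \gse_p(\Delta),
$$
where $C$ is an absolute constant.
\end{thm}

We first reduce to finite $N$. Write $b_j(a) = \sup_{f \in \cK} ( Q_j(f) - \langle a, \La f \rangle )$, which is a lower semicontinuous convex function of $a \in \bR^m$. Since $\cK$ is symmetric, a linear map $\Dlin = (\langle a_j, \cdot \rangle)_{j \in I}$ satisfies
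\begin{equation}
\label{LinErr}
\sup_{f \in \cK} \| Q(f) - \Dlin(\La f + e) \|_\infty = \sup_{j \in I} \big( b_j(a_j) + |\langle a_j, e \rangle| \big).
\end{equation}
Let $R$, assumed finite, be the right-hand side in the theorem, and let $\mathcal{B}$ be the compact set $\{ a : \|\langle a,e \rangle\|_{L_p} \le R \}$. For finite $I' \inc I$, consider the families $(a_j) \in \mathcal{B}^I$ for which the supremum in \eqref{LinErr}, restricted to $I'$, has $L_p$-norm at most $R$. They form a closed set by Fatou's lemma, and this set is nonempty by the finite case. By compactness, one family works for all $I'$. As $\bR^{m+1}$ is separable, the supremum in \eqref{LinErr} can be restricted to a fixed countable subset of $I$, and monotone convergence concludes.

From now on, $I = \{1,\ldots,N\}$, the index $j$ runs over $\{\pm 1, \ldots, \pm N\}$, and $Q_{-j} = -Q_j$. Pairs of points of $\cK$ are replaced by the following objects. A {\em configuration} $(\alpha_j, g_j, h_j)_j$ consists of a probability vector $(\alpha_j)$, weights $g_j$ with $\Ent(\sum_j \alpha_j g_j) \le p$, and elements $h_j \in \cK$. It is {\em balanced} if $\La h_j = z(g_j)$ whenever $\alpha_j > 0$. Its {\em value} and its {\em cost} are
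$$
\sum_j \alpha_j \|Q(h_j)\|_\infty \qquad \mbox{and} \qquad \sum_j \alpha_j \Ent(g_j),
$$
respectively. Let $V$ be the supremum of the values of balanced configurations. The theorem follows from an upper bound for linear maps in terms of $V$ (Lemma \ref{LemSupLin}) and a lower bound for arbitrary maps in terms of $V$ (Lemma \ref{LemSupArb}).

\begin{lem}
\label{LemSupLin}
If $V < \infty$, then some linear map satisfies $\gor_p(\Dlin) \le 2V$.
\end{lem}

\begin{proof}
For $x = (x_j) \in (\bR^m)^{2N}$, let $v(x)$ be the supremum of $\sum_j \alpha_j Q_j(h_j)$ over the configurations with $\alpha_j (\La h_j - z(g_j)) = x_j$ for all $j$. In the variables $(\alpha_j, \alpha_j g_j, \alpha_j h_j)$, the configurations form a convex set, so $v$ is concave. Taking $\alpha_j = 1/(2N)$, $h_j = 0$, and arbitrary weights with $\Ent(g_j) \le p$ shows that the origin is interior to the domain of $v$. Since $v(0) \le V$, there is a supergradient $(a_j)$ at the origin. Maximizing over the $h_j$ in the supergradient inequality gives
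$$
\sum_{j: \, \alpha_j > 0} \alpha_j \big( b_j(a_j) + \langle a_j, z(g_j) \rangle \big) \le V
$$
for every configuration. In particular, each $b_j(a_j)$ is finite.

Put $\varphi(x) = \max_j ( b_j(a_j) + \langle a_j, x \rangle )$ for $x \in \bR^m$, and partition $\bR^m$ into Borel sets $A_j$ on which the maximum is attained at $j$. Given a weight $g$ with $\Ent(g) \le p$, the choice $\alpha_j g_j = g \mathbf{1}_{A_j}$ yields $\bE[g(e) \varphi(e)] \le V$. By symmetry of $e$, we also have $\bE[g(e) \varphi(-e)] \le V$.

Define $\Dlin$ by the vectors $(a_j - a_{-j})/2$, $1 \le j \le N$. Since $b_j$ is convex and $b_j(-a) = b_{-j}(a)$, the error \eqref{LinErr} of this map is at most $(\varphi(e) + \varphi(-e))/2$. Lemma \ref{LemTail} and \eqref{Mom} complete the proof.
\end{proof}

For the lower bound, many translates of $\pi$ must be compared with a single function. This requires a second use of \eqref{Dar}, now with sets of different sizes. Put
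$$
\eps = \frac{1}{16} \min\big\{ 1, \sqrt{p/n} \big\}
\qquad \mbox{and} \qquad
\pi_\eta(y) = \int_{\bR} \ee^{-s-s_0} \mathbf{1}_{(1+\eta)\Om}(y,s) \, ds \quad \mbox{for } \eta > 0.
$$
The function $\pi_\eta$ increases with $\eta$. Lemma \ref{LemLift}(b) implies that $S > -n$, so
\begin{equation}
\label{Mass}
\int \pi_\eta = (1+\eta)^n \, \bE[\ee^{-\eta S}] \le \ee^{2n\eta}.
\end{equation}
Hence the function $\nu = \sum_{i \ge 1} \ee^{-3i} \pi_{i/n}$ has integral at most one.

\begin{lem}
\label{LemMaj}
Let $g$ be a weight, $z = z(g)$, and $w = w(g)$. Almost everywhere,
\begin{equation}
\label{Crude}
\pi(\cdot - \eps z) \le \ee^{\eps s(w)} \, \pi_\eps.
\end{equation}
If $p \le n$, there is moreover a probability density $\rho$ on $\bR^m$ with
\begin{equation}
\label{Fine}
\rho \le \ee^p \, \pi(\cdot - \eps z) \qquad \mbox{and} \qquad \rho \le \ee^{\Ent(g)/2 + 5p} \, \nu.
\end{equation}
\end{lem}

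\begin{proof}
The density of $W + \eps w$ at $(y,s)$ is at most $\ee^{\eps s(w)} \ee^{-s-s_0}$. Therefore, on the event
$$
G_\theta = \{ W + \eps w \in (1+\eps\theta) \Om \}, \qquad \theta \in (0,1],
$$
the subprobability density of $e + \eps z$ is at most $\ee^{\eps s(w)} \pi_{\eps \theta}$. Convexity of $\Om$ gives $\bP[G_1] = 1$, which proves \eqref{Crude}.

Now suppose that $p \le n$. Set $k = \Ent(g)$, $t = k/n$, $\tau = \sqrt{p/n}$, and $\theta = \min\{ 1, 2(\tau + t/\tau) \}$. We claim that $\bP[G_\theta] \ge \ee^{-p}$. We may assume that $\gamma := 1 - \theta$ is positive, in which case $\theta/2 = \tau + t/\tau \ge \sqrt{2t}$. For $\psi_w = \psi(\Om - w)$, Lemma \ref{LemLift}(c) and \eqref{Roots} give
$$
\psi_w \ge \sigma(w) - t \qquad \mbox{and} \qquad \psi_w \ge u_-(t) \ge 1 - \sqrt{2t} \ge \gamma + \theta/2.
$$
Let $A = (\gamma \Om) \cap (\Om - w)$ and $M = \psi(A) \le \gamma \le 1$. By \eqref{Dar} and Lemma \ref{LemLift}(b),
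$$
(\gamma - M) \, \frac{\theta}{2} \le \frac{(\gamma - M)(\psi_w - M)}{M} \le \psi\big( (1+\gamma) \Om - w \big) - \gamma - \psi_w \le \sigma(w) - \psi_w \le t.
$$
Thus $\gamma - M \le \tau$. The set $B = \eps A + (1 - \eps \gamma) \Om$ satisfies $B \inc \Om$, $B + \eps w \inc (1+\eps\theta) \Om$, and $\psi(B) \ge 1 - \eps \tau$. Lemma \ref{LemLift}(a) gives $\bP[G_\theta] \ge (1 - p/(16n))^n \ge \ee^{-p}$, as claimed.

Let $\rho$ be the density of $e + \eps z$ conditioned on $G_\theta$. The first inequality in \eqref{Fine} is then clear. For the second one, we note that $n \eps \theta \le (p+k)/8$. By Lemma \ref{LemLift}(c) and \eqref{Roots}, we also have
$$
\eps s(w) \le \eps (\sqrt{2nk} + k) \le (p+k)/8.
$$
With $i = \lceil n \eps \theta \rceil$, we obtain $\rho \le \ee^{p + \eps s(w) + 3i} \nu \le \ee^{k/2 + 3p/2 + 3} \nu$, which suffices since $p \ge 1$.
\end{proof}

The last lemma repeatedly replaces a configuration by its posterior mean. Posterior means controlled by mutual information also stand in for chaining in the work of Khribch and Ch\'erief-Abdellatif \cite{KC} on the sub-Gaussian comparison theorem. We write $\mathcal{I}$ for mutual information. Besides the data-processing inequality, we use the standard bound
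\begin{equation}
\label{Info}
\mathcal{I}(U;Y) \le \sum_j \alpha_j \int \rho_j \ln \frac{\rho_j}{\mu},
\end{equation}
valid when $U$ has law $(\alpha_j)$, $Y$ has density $\rho_j$ given $U=j$, and $\mu \ge 0$ has integral at most one.

\begin{lem}
\label{LemSupArb}
For an absolute constant $C'$, every recovery map $\Delta: \bR^m \to \ell_\infty^N$ satisfies
$$
V \le C' \sqrt{1 + \frac{m}{p}} \; \ln\bigg( 2 + \frac{\min\{ m, \ln N \}}{p} \bigg) \, \gse_p(\Delta).
$$
\end{lem}

\begin{proof}
Let $r = \gse_p(\Delta)$ and let $(\alpha_j,g_j,h_j)$ be a balanced configuration. We shall lower its cost step by step while losing little of its value.

{\em One step.} For each $j$ with $\alpha_j>0$, choose a probability density $\rho_j \le \ee^p \pi(\cdot - \eps \La h_j)$. Let $U$ have law $(\alpha_j)$. Given $U=j$, let $X$ and $Y$ be independent with densities $g_j \pi$ and $\rho_j$. Since $\eps h_j \in \cK$, we have
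$$
\bE \|\Delta(Y) - \eps Q(h_U)\|_\infty \le \big( \bE \|\Delta(Y) - \eps Q(h_U)\|_\infty^p \big)^{1/p} \le \ee \, r.
$$
Let $U'$ be the first index $j$ minimizing $\|\Delta(Y) - \eps Q(h_j)\|_\infty$. Then $\bE \|Q(h_U - h_{U'})\|_\infty \le 2 \ee r/\eps$. Define
$$
\alpha_j' = \bP[U' = j], \qquad g_j' = \bE[g_U \,|\, U' = j], \qquad h_j' = \bE[h_U \,|\, U' = j],
$$
with $g_j' = 1$ and $h_j' = 0$ if $\alpha_j' = 0$. By linearity, this is a balanced configuration with the same average weight $\bar g = \sum_j \alpha_j g_j$. By the triangle inequality and conditional Jensen,
$$
\bE \|Q(h_U - h'_{U'})\|_\infty \le 2 \, \bE \|Q(h_U - h_{U'})\|_\infty,
$$
so the value has dropped by at most $4 \ee r/\eps$. Given $U' = j$, the vector $X$ has density $g_j' \pi$. The new cost is therefore
\begin{equation}
\label{Cost}
\sum_j \alpha_j' \Ent(g_j') = \Ent(\bar g) + \mathcal{I}(X;U') \le p + \mathcal{I}(U;Y).
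\end{equation}

{\em The iteration.} In the first step, we take $\rho_j = \pi(\cdot - \eps z(g_j))$. We use \eqref{Info} with $\mu = \ee^{-2n\eps} \pi_\eps$, as permitted by \eqref{Mass}. From \eqref{Crude}, and then from Lemma \ref{LemLift}(c) and \eqref{Roots} applied to $\bar g$, we get
$$
\mathcal{I}(U;Y) \le 2n\eps + \eps \, s(w(\bar g)) \le \eps \big( 2n + \sqrt{2np} + p \big) \le \max\{n,p\}.
$$
We also have $\mathcal{I}(U;Y) \le \ln(2N)$. If $p \ge n$, the cost is now at most $2p$, and we stop. Otherwise, it is at most $p + \min\{ n, \ln(2N) \}$, and we continue with the densities from \eqref{Fine}. By \eqref{Cost} and \eqref{Info} with $\mu = \nu$, each such step turns a cost $k$ into a cost at most $k/2 + 6p$. In both cases, the cost is at most $13p$ after at most
$$
T = 1 + \bigg\lceil \log_2 \bigg( 1 + \frac{\min\{ n, \ln(2N) \}}{p} \bigg) \bigg\rceil
$$
steps in total.

{\em The final configuration.} Denote it again by $(\alpha_j,g_j,h_j)$, and put $\tau_j = 1 + \Ent(g_j)/p$. When $\alpha_j>0$, we have $h_j/\tau_j \in \cK$ and $\La h_j/\tau_j \in \cE_p$. Lemma \ref{LemArb}, applied to each coordinate of $Q$ and $\Delta$, gives $\|Q(h_j)\|_\infty \le 2 \ee \, \tau_j \, \kappa(p/n) \, r$. The final value is thus at most $28 \ee \, \kappa(p/n) \, r$. Altogether,
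$$
V \le \big( 28 \ee \, \kappa(p/n) + 4 \ee \, T/\eps \big) \, r,
$$
and \eqref{KappaBd} completes the proof.
\end{proof}

\begin{rk}
The factor $\sqrt{1+m/p}$ remains necessary for symmetric noise, already when $N=1$. In the model of Proposition \ref{PropExp}, take the $e_i$ independent and uniform on $[-1,1]$, and let $p \le m$. The error of the midrange $(\max_i y_i + \min_i y_i)/2$ exceeds $x$ with probability at most $2\ee^{-mx}$, so this map has $\gor_p \le 2p/m$. By Jensen's inequality, every linear map has
$$
\gse_p \ge \frac{1}{m} \Big\| \sum_i e_i \Big\|_{L_p} \ge \frac{1}{2m} \Big\| \sum_i \mathrm{sgn}(e_i) \Big\|_{L_p},
$$
which is of order $\sqrt{p/m}$ by the standard moment estimates for the simple random walk. Hence Theorem \ref{ThmSup} is sharp when $\min\{m, \ln N\} \lesssim p$, and sharp up to the logarithm in general. We do not know whether the logarithm, or the symmetry assumption on the noise, can be removed from it.
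\end{rk}

\begin{thebibliography}{99}

\bibitem{Bak}
N. S. Bakhvalov.
{\em On the optimality of linear methods for operator approximation in convex classes of functions.}
USSR Computational Mathematics and Mathematical Physics 11 (1971): 244--249.

\bibitem{BGVV}
S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou.
Geometry of Isotropic Convex Bodies.
American Mathematical Society, 2014.

\bibitem{Dar}
S. Dar.
{\em A Brunn--Minkowski-type inequality.}
Geometriae Dedicata 77 (1999): 1--9.

\bibitem{Don}
D. L. Donoho.
{\em Statistical estimation and optimal recovery.}
The Annals of Statistics 22.1 (1994): 238--270.

\bibitem{FP}
S. Foucart and G. Paouris.
{\em Near-optimal estimation of linear functionals with log-concave observation errors.}
arXiv:2301.07228 (2023).

\bibitem{JN1}
A. Juditsky and A. Nemirovski.
{\em Nonparametric estimation by convex programming.}
The Annals of Statistics 37.5A (2009): 2278--2300.

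\bibitem{JN2}
A. Juditsky and A. Nemirovski.
{\em Near-optimality of linear recovery from indirect observations.}
Mathematical Statistics and Learning 1 (2018): 171--225.

\bibitem{KC}
E. M. Khribch and B.-E. Ch\'erief-Abdellatif.
{\em Information, estimation and the sub-Gaussian comparison theorem.}
arXiv:2612.31552 (2026).

\bibitem{LW}
R. Lata{\l}a and J. O. Wojtaszczyk.
{\em On the infimum convolution inequality.}
Studia Mathematica 189 (2008): 147--187.

\bibitem{LLSY}
Y. Liu, X. Lu, Q. Sun, and K. Yang.
{\em A proof of Dar's conjecture.}
arXiv:2612.29265 (2026).

\bibitem{Suk}
A. G. Sukharev.
{\em On the existence of optimal affine methods for approximating linear functionals.}
Journal of Complexity 2 (1986): 317--322.

\end{thebibliography}
\end{document}
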